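\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\step}[1]{\par\vskip 6pt\emph{#1}\par\vskip 3pt}
\title{Corners of the minimal time and minimal norm functions for semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Let $\tau(M)$ be the least time in which an internal control of norm at most $M$ steers a semilinear heat equation into a ball centered at the origin. For a globally Lipschitz $C^1$ nonlinearity with $f(y)y\geq0$, we prove that $\tau$ and its inverse, the minimal norm function, are locally Lipschitz and differentiable outside a countable set. We then show that countability is optimal when the control region satisfies a two-sided cone condition at one boundary point. Every countable subset of a sufficiently short interval $(0,M_0)$ is exactly the set of corners of $\tau$ in that interval, for a suitable initial state and a suitable $C^\infty$ nonlinearity with arbitrarily small Lipschitz constant. There are two optimal controls at each of these corners, and one at every other point of the interval.
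\end{abstract}

\section{Introduction}
Fix a smooth bounded domain $\Omega\subset\R^N$, $N\geq1$, and a nonempty open set $\omega\subset\Omega$ with characteristic function $\chi_\omega$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and add a subscript $\omega$ for those of $L^2(\omega)$. For $u\in L^\infty(0,\infty;L^2(\Omega))$, let $y(\cdot;u)$ solve
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(y)=\chi_\omega u&\mbox{in }\Omega\times(0,\infty),\\
y=0&\mbox{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0&\mbox{in }\Omega.
\end{cases}
\end{equation}
The target is the closed ball $B(0,r)$ of $L^2(\Omega)$, where $r>0$. As in Yu \cite{Yu}, the hypotheses are:
\vskip 5pt
\noindent$(H_1)$ $f\in C^1(\R)$, $|f'|\leq L$, and $f(y)y\geq0$ for all $y\in\R$;
\vskip 5pt
\noindent$(H_2)$ $y_0\in L^2(\Omega)\setminus B(0,r)$.
\vskip 5pt
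\noindent For $M\geq0$ and $T>0$, the minimal time and minimal norm problems are
\vskip 5pt
\noindent$(TP)_M\quad\tau(M)=\inf\{t>0: y(t;u)\in B(0,r)\mbox{ for some }u\mbox{ with }\|u(\cdot)\|\leq M\mbox{ a.e.}\}$;
\vskip 5pt
\noindent$(NP)_T\quad\alpha(T)=\inf\{\|u\|_{L^\infty(0,T;L^2(\Omega))}: y(T;u)\in B(0,r)\}$.
\vskip 5pt
\noindent Optimal controls of $(TP)_M$ which agree on $(0,\tau(M))$ are identified.

It is proved in \cite{Yu} that both problems have solutions, and that $\tau$ is a continuous decreasing bijection of $[0,\infty)$ onto $(0,\tau(0)]$ with inverse $\alpha$. Moreover, $(TP)_M$ and $(NP)_{\tau(M)}$ have the same optimal controls. Remark 3.1 of \cite{Yu} asks for further regularity of $\alpha$, such as H\"older continuity, and the introduction of \cite{Yu} leaves the uniqueness of optimal controls undecided. Our first result gives the regularity that always holds.

\begin{theorem}\label{th1}
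Under $(H_1)$ and $(H_2)$, the functions $\tau$ and $\alpha$ are locally Lipschitz on $[0,\infty)$ and $(0,\tau(0)]$, respectively. At each $M>0$ the one-sided derivatives of $\tau$ exist, and $\tau'_+(M)\leq\tau'_-(M)<0$. They are equal outside an at most countable set, and they are equal whenever $(TP)_M$ has only one optimal control.
\end{theorem}

The main result shows that the exceptional set can be an arbitrary countable set of small control bounds. It needs one geometric hypothesis, which holds if $\omega$ is a Lipschitz domain different from $\Omega$:
\vskip 5pt
\noindent$(H_3)$ For some $x_*\in\Omega\cap\partial\omega$, each of $\omega$ and $\Omega\setminus\overline\omega$ contains a finite open cone with vertex $x_*$.

\begin{theorem}\label{th2}
Assume $(H_3)$. Let $r>0$, $\bar y_0\in L^2(\Omega)\setminus B(0,r)$ and $\varepsilon>0$. There is $M_0>0$ with the following property. For every at most countable set $\cD\subset(0,M_0)$ there are $f\in C^\infty(\R)$ and $y_0$, satisfying $(H_1)$ with $L=\varepsilon$, $(H_2)$ and $\|y_0-\bar y_0\|<\varepsilon$, such that:

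(i) if $M\in\cD$, then $(TP)_M$ has exactly two optimal controls and $\tau'_+(M)<\tau'_-(M)$;

(ii) if $M\in(0,M_0)\setminus\cD$, then $(TP)_M$ has exactly one optimal control and $\tau$ is differentiable at $M$.

\noindent In addition, $f'$ is uniformly H\"older continuous on $\R$ with every exponent less than one.
\end{theorem}

Taking $\cD$ dense, we obtain an interval of times on which $\alpha$ has a dense set of corners (Corollary \ref{cor}). For the linear equation the optimal control is unique, so there are no corners.

For linear heat equations, the equivalence of the two problems was studied by Wang and Zuazua \cite{WZ} and by Qin and Wang \cite{QW}. The local Lipschitz continuity of $\alpha$ in the linear case is \cite[Theorem 2.6]{QW}. Bonifacius and Kunisch \cite{BK} studied one-sided derivatives of the related minimal distance function. For semilinear parabolic equations, Albano, Cannarsa and Sinestrari \cite{ACS} studied the regularity of the minimal time as a function of the initial state. Our proof of Theorem \ref{th1} adapts Danskin's argument \cite{Da} for differentiating a minimum.

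The closest counterexample known to us is due to Pighin \cite{Pi}. He obtained two global minimizers of a semilinear elliptic tracking problem by tuning the target until two local minima have the same value. We borrow this idea of balancing two minima. Here, however, the target is fixed, and one equation with one initial state has to produce a tie at every point of $\cD$ and at no other point of $(0,M_0)$. We know of no earlier result of this kind.

The corners are created one at a time. To obtain a corner at $M_*$, we add to $y_0$ a thin spike just outside $\omega$. The spike is chosen so that the optimal state has a very degenerate critical point at a high level $c$ when $M=M_*$, and only then. A tiny change of $f$ near $c$ now adds to the arrival time an almost arbitrary function of one linear functional of the control. We choose this function to produce a double well.

Section 2 reduces $(TP)_M$ to a fixed point equation and prepares the spike and the double well. Section 3 proves the two theorems. The appendix contains the proof of Lemma \ref{well}.

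\section{Preliminaries}
All parabolic equations in $\Omega$ carry homogeneous Dirichlet conditions. We use the standard $L^p$ and Schauder estimates \cite{LSU}. We also use that changing a potential by at most $\delta$ multiplies the Green function over a time $t$ by a factor between $e^{-\delta t}$ and $e^{\delta t}$. We begin with the maximum principle.

\begin{lemma}\label{pmp}
Assume $(H_1)$ and $(H_2)$. Let $u$ be optimal for $(TP)_M$, let $T=\tau(M)$ and $y=y(\cdot;u)$, and let
\begin{equation}\label{adj}
-p_t-\Delta p+f'(y)p=0\ \mbox{ in }\Omega\times(0,T),\qquad p(T)=y(T).
\end{equation}
Then $\|y(T)\|=r$, $\|p(t)\|_\omega>0$ on $(0,T)$, and $u=-M\chi_\omega p/\|p\|_\omega$ a.e.\ on $(0,T)$.
\end{lemma}
\begin{proof}
No control bounded by $M$ reaches the interior of the ball at time $T$, since it would reach the ball earlier. Hence $\|y(T)\|=r$, and $u$ minimizes $\frac12\|y(T;\cdot)\|^2$ among these controls. The gradient of this functional is $\chi_\omega p$. Therefore $\langle\chi_\omega p(t),u(t)\rangle=-M\|p(t)\|_\omega$ a.e. Finally, a solution of \eqref{adj} which vanishes on $\omega$ at one time $t\in(0,T)$ has $p(T)=0$. This is the unique continuation property for bounded potentials; see \cite{PWZ} and \cite[Section 2]{Yu}.
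\end{proof}

We next set up the proof of Theorem \ref{th2}. Choose $y^0\in C_c^\infty(\Omega)$ with $\|y^0\|>r$ and $\|y^0-\bar y_0\|<\varepsilon/2$, not orthogonal to the first Dirichlet eigenfunction. Define $\gamma$ by $\|e^{\gamma\Delta}y^0\|=r$. The analytic function $t\mapsto(e^{t\Delta}y^0)(x_*)$, $t>0$, is not identically zero. Multiplying $y^0$ by a number close to $1$ moves $\gamma$, so we can arrange that this function does not vanish at $2\gamma$. By the symmetry $y\to-y$, $f\to-f(-\,\cdot)$, we may assume
\begin{equation}\label{positive}
(e^{2\gamma\Delta}y^0)(x_*)>0.
\end{equation}

A \emph{datum} is a pair $(f,y_0)$ satisfying $(H_1)$ and $(H_2)$. The distance between two data is $\|f'-\tilde f'\|_\infty+\|y_0-\tilde y_0\|$. A datum is \emph{smooth} if $f\in C_c^\infty((0,\infty))$ and $y_0\in C_c^\infty(\Omega)$. Put
$$
Q=\Omega\times(0,\gamma),\quad E=C(\overline\omega\times[0,\gamma]),\quad(u,v)=\int_0^\gamma\langle u,v\rangle_\omega\,dt,\quad u^\circ=u(x_*,0).
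$$
Fix $\zeta\in C_c^\infty((\gamma/2,\gamma))$ with integral $1$, and let $k_\theta=1+\theta\zeta$ for small $\theta$. The change of time $t\mapsto\int_0^tk_\theta$ identifies \eqref{state} and \eqref{adj} on $(0,\gamma+\theta)$ with
\begin{equation}\label{scaled}
y_t=k_\theta(\Delta y-f(y)+\chi_\omega u),\quad -p_t=k_\theta(\Delta p-f'(y)p)\ \mbox{ in }Q,\quad y(0)=y_0,\ p(\gamma)=y(\gamma).
\end{equation}
It is the identity on $[0,\gamma/2]$. Set
$$
H=\int_0^\gamma\zeta\big(\langle\nabla p,\nabla y\rangle+\langle p,f(y)-\chi_\omega u\rangle\big)dt.
$$

\begin{lemma}\label{red}
There are an open ball $\cO$ of data centered at $(0,y^0)$, of radius less than $\varepsilon/2$, an open ball $U\subset E$ centered at $0$, and $\theta_0,c_0,\overline M>0$ such that the following holds. For every datum in $\cO$ and every $u\in U$, exactly one $\theta\in(-\theta_0,\theta_0)$ gives $\|y(\gamma)\|=r$ in \eqref{scaled}. With this $\theta$, define
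$$
\cT(u)=\gamma+\theta,\qquad y_u=y,\qquad q(u)=\frac{k_\theta p}{H},\qquad\cN(u)(t)=-\frac{q(u)(t)|_{\overline\omega}}{\|q(u)(t)\|_\omega}.
$$

(i) $D\cT(u)v=(q(u),v)$. Both $\cT(u)$ and $q(u)\in C(\overline Q)$ are jointly continuous in $u$ and the datum. All $q(u)$ lie in one compact subset of $C(\overline Q)$, and $\|q(u)(t)\|_\omega\geq c_0$, $q(u)^\circ\geq c_0$.

(ii) For $M\leq\overline M$, the optimal controls of $(TP)_M$ correspond bijectively to the minimizers of $\cT$ on $\{u\in U:\|u(\cdot)\|_\omega\leq M\}$, and the minimum is $\tau(M)$. Each minimizer satisfies
\begin{equation}\label{fix}
u=M\cN(u).
\end{equation}
If the data converge in $\cO$ and the bounds converge, then any corresponding sequence of minimizers has a subsequence converging in $E$ to a minimizer of the limit problem.

(iii) For a smooth datum, $\cT(u)$, $y_u$ and $q(u)$ are smooth, in the uniform norms and with bounded derivatives, as functions of $u$ and of small coefficients $\lambda_j$ in $f+\sum\lambda_jh_j$. Here the $h_j\in C_c^\infty(\{f>0\})$ are finitely many fixed functions. Moreover,
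\begin{equation}\label{der}
\partial_{\lambda_j}\cT(u)=-\int_Qh_j(y_u)q(u),\qquad\|Dq(u)v\|_\infty\leq C(1+\|f''\|_\infty)\|v\|_{L^{N+3}}.
\end{equation}
The operator $Dq(u)$ is jointly continuous in $(u,\lambda,y_0)$, with the $L^2$ norm on $y_0$.
\end{lemma}
\begin{proof}
(i) The derivatives of $\frac12\|y(\gamma)\|^2$ in $\theta$ and $u$ are $-H$ and $(k_\theta p,\cdot)$. By parabolic smoothing, $y$ is bounded in $W^{2,1}_{N+3}(\Omega\times(\gamma/4,\gamma))$. Hence $p$ is bounded in $W^{2,1}_{N+3}(Q)$, which embeds compactly in $C(\overline Q)$. If $\theta$, $u$ and the data converge, then the potentials $f'(y)$ stay bounded and converge in measure. So $p$ and $H$ converge.

At $\theta=0$, $u=0$ and the datum $(0,y^0)$, we have $H=\|\nabla e^{\gamma\Delta}y^0\|^2>0$ and $p(t)=e^{(2\gamma-t)\Delta}y^0$. This $p(t)$ is analytic in $x$ and nonzero, and $p^\circ>0$ by \eqref{positive}. Continuity and the implicit function theorem give (i).

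(ii) If $\cO$ and $\overline M$ are small, all admissible states are close to $e^{t\Delta}y^0$ in $C([0,\gamma+1];L^2(\Omega))$. Thus $T=\tau(M)$ is close to $\gamma$, and $\|p(t)\|_\omega$ in Lemma \ref{pmp} is bounded below. An optimal control therefore satisfies $|u|\leq CM|p|$. For $a\geq2$ and $0\leq1/a-1/a'<2/N$ we have
$$
\|p\|_{L^\infty(0,T;L^a)}\leq C\|y(T)\|_{L^a},\qquad\|y(T)\|_{L^{a'}}\leq C(1+\|u\|_{L^\infty(0,T;L^a)}).
$$
Finitely many iterations give $\|u\|_\infty\leq CM$, and then $p$ is continuous. For small $\overline M$, the control belongs to $\frac12U$ after the change of time, satisfies \eqref{fix}, and has $\cT(u)=\tau(M)$. Conversely, every admissible $u\in U$ reaches the target at time $\cT(u)\geq\tau(M)$. This proves the correspondence.

Minimizers form a relatively compact set by \eqref{fix} and (i). To see that their limits are minimizers when $M_n\to M>0$, use $M_nu/M$ as a competitor, where $u$ minimizes the limit problem. The case $M=0$ is trivial.

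(iii) Differentiate \eqref{scaled}. In a direction $v$ we have $\dot\theta=(q(u),v)$. The derivative $\dot y$ has zero initial value and source $k_\theta\chi_\omega v+\dot\theta\zeta(\Delta y-f(y)+\chi_\omega u)$. The derivative $\dot p$ has final value $\dot y(\gamma)$ and source $-k_\theta f''(y)\dot yp+\dot\theta\zeta(\Delta p-f'(y)p)$. The $W^{2,1}_{N+3}$ estimates give the inequality in \eqref{der}. They also give the continuity of $Dq$, because $f'(y)$ and $f''(y)$ converge in $L^{N+3}(Q)$ when $y_0$ converges in $L^2(\Omega)$. Higher derivatives and derivatives in $\lambda$ are treated in the same way. The formula for $\partial_{\lambda_j}\cT$ follows by duality.
\end{proof}

Solutions of \eqref{fix} are called \emph{extremals}. They satisfy $\|u(t)\|_\omega=M$, so they are admissible. Differentiating this constraint along a $C^1$ curve $M\mapsto u_M$ of extremals gives
\begin{equation}\label{slope}
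\frac{d}{dM}\cT(u_M)=\cS(u_M),\qquad\mbox{where }\cS(u)=-\int_0^\gamma\|q(u)(t)\|_\omega\,dt.
\end{equation}

The remaining lemmas concern the heat equation in variables $(\xi,\sigma)\in\R^N\times\R$. For an even integer $m\geq3(N+2)$, put
$$
\mu=\frac{N+2}{m}\leq\frac13,\qquad d=(|\xi|^4+|\sigma-1|^2)^{1/4},\qquad P=\sum_{j=0}^{m/2}\frac{(\sigma-1)^j}{j!}\Delta^j|\xi|^m.
$$
The polynomial $P$ solves the heat equation. It is homogeneous of degree $m$ for the parabolic dilations about $(0,1)$.

It has no critical point other than $(0,1)$. Indeed, by Euler's identity a critical point is a zero of $P$. For $\sigma\geq1$, $P$ is positive except at $(0,1)$. For $\sigma<1$, it is a nonzero multiple of $(1-\sigma)^{m/2}L^{(N/2-1)}_{m/2}\big(|\xi|^2/(4-4\sigma)\big)$, and the zeros of this Laguerre polynomial are positive and simple.

\begin{lemma}\label{sub}
For each $A\geq1$ there are $d_0,C>0$ with the following property. Let $W$ and $Z$ be defined on $\{d\leq1/2\}$, with $\|W\|_{C^{m+2}}\leq A$ and $\|Z\|_{C^1}\leq A|Z(0,1)|$. Suppose that $W$ solves the heat equation near $(0,1)$ and that $W(\xi,1)=|\xi|^m+O(|\xi|^{m+1})$. Then $W=P+O(d^{m+1})$, $W$ has no critical point in $\{0<d\leq d_0\}$, and for all $h,\delta>0$
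\begin{align}
|\{d\leq d_0,\ |W+Z|\leq h\}|&\leq Ch\,(h+|Z(0,1)|)^{\mu-1},\label{sub1}\\
|\{\delta\leq d\leq d_0,\ |W|\leq h\}|&\leq Ch\,\delta^{N+2-m}.\label{sub2}
\end{align}
\end{lemma}
\begin{proof}
By the heat equation, $\partial_\sigma^j\partial_\xi^\nu(W-P)(0,1)=0$ for $2j+|\nu|\leq m$. Hence $W=P+O(d^{m+1})$. Let $z=|Z(0,1)|$, and choose $C_1\geq2$ with $|W|\leq C_1d^m/4$. For small $d_0$ we have $|Z|\geq3z/4$ on $\{d\leq d_0\}$. Consider a shell $\{\delta/2\leq d\leq\delta\}$ with $\delta\leq d_0$.

If $z>C_1\delta^m$, then $|W+Z|\geq z/2$ on the shell.

If $z\leq C_1\delta^m$, dilate the shell to $\{1/2\leq d\leq1\}$. On a neighborhood of this set, $\delta^{-m}(W+Z)$ equals $P$ plus a constant, up to an error $O(\delta)$ in $C^1$. Cover the set by finitely many cubes, on each of which some partial derivative of $P$ stays away from zero. For small $d_0$ we conclude that $W+Z$ has no critical point in the shell, and that the part of the shell where $|W+Z|\leq h$ has measure at most $Ch\delta^{N+2-m}$.

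Taking $Z=0$ and summing over dyadic shells gives \eqref{sub2} and the assertion on critical points. If $h<z/2$, only shells with $\delta^m\geq z/C_1$ contribute to \eqref{sub1}, and their sum is at most $Chz^{\mu-1}$. If $h\geq z/2$, the shells with $\delta^m\geq h$ contribute at most $Ch^\mu$, and the others have total volume at most $Ch^\mu$.
\end{proof}

\begin{lemma}\label{model}
For each $c'>0$ there is $\varphi\in C_c^\infty(\R^N)$ such that $W=e^{\sigma\Delta}\varphi-c'$ satisfies $W(\xi,1)=|\xi|^m+O(|\xi|^{m+1})$, and $\nabla_{\xi,\sigma}W\neq0$ at every zero of $W$ in $\{\sigma\geq0\}$ other than $(0,1)$. There are also $\varphi_\nu\in C_c^\infty(\R^N)$, $|\nu|\leq m$, with $\partial^{\nu'}(e^\Delta\varphi_\nu)(0)=\delta_{\nu\nu'}$ for $|\nu'|\leq m$.
\end{lemma}
\begin{proof}
Call $(\partial^\nu(e^\Delta\varphi)(0))_{|\nu|\leq m}$ the jet of $\varphi$. Its components are integrals of $\varphi$ against Hermite polynomials times one fixed Gaussian. The value of $e^{\sigma\Delta}\varphi$ at a point other than $(0,1)$ is given by a different Gaussian or by a Dirac mass. These functionals are linearly independent. This gives the $\varphi_\nu$ and a function $\varphi^1$ with the required jet. For each point other than $(0,1)$, it also gives a function with zero jet whose heat flow is nonzero at that point.

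Consider $\varphi=\varphi^1+\psi$, where $\psi$ has zero jet and $\|\psi\|_\infty<c'/2$. The zeros of $W$ lie in the compact set $\mathcal K=\{e^{\sigma\Delta}\varphi^1\geq c'/2\}$. Lemma \ref{sub} excludes critical points in $\{0<d\leq d_0\}$, with $d_0$ independent of $\psi$. Choose finitely many $\psi_i$ with zero jet whose heat flows have no common zero on $\mathcal K\cap\{d\geq d_0\}$, and extend all the flows smoothly across $\sigma=0$. By the parametric form of Sard's theorem, almost every small linear combination $\psi$ of the $\psi_i$ has the required property.
\end{proof}

The last lemma provides the double well. It is proved in the appendix.

\begin{lemma}\label{well}
Let $C_*>0$ and $0<\delta_*<1$. For $G\in C_c^\infty(\R)$ put
$$
\Psi_G(a)=C_*\int_{\R^{N+1}}G(P+a)\,d\xi\,d\sigma.
$$
There are $G\geq0$ and $G_1\in C_c^\infty(\{G>0\})$ with the following properties. The function
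$$
\Phi_z(a)=\tfrac12(a-z)^2-\Psi_G(a)
$$
has exactly one global minimizer if $z\neq0$, and exactly two, $a^+<a^-$, if $z=0$. At all these minimizers $|\Psi_G''|<\delta_*$. Finally, $\Psi_{G_1}(a^+)\neq\Psi_{G_1}(a^-)$.
\end{lemma}

\section{The proofs of the main results}
\begin{proof}[The proof of Theorem \ref{th1}]
In the notation of Lemma \ref{pmp}, attach to an optimal control $u$ the negative number
$$
S(u)=-\frac{I}{J},\qquad I=\int_0^T\|p\|_\omega\,dt,\qquad J=\|\nabla y(T)\|^2+\langle f(y(T)),y(T)\rangle+M\|y(T)\|_\omega.
$$
Here $J>0$ by $(H_1)$ and Poincar\'e's inequality.

\step{Step 1. A one-sided expansion.}
Let $M_n,M_n'\to M$, and let $u_n$ be optimal for $M_n$, with time $T_n$, state $y_n$ and adjoint state $p_n$. States of uniformly bounded controls are relatively compact in $C([0,t_2];L^2(\Omega))\cap C([t_1,t_2];H_0^1(\Omega))$ for $0<t_1<t_2$. Since $\tau$ is continuous, a subsequence of $u_n$ converges weakly star to an optimal control $u$ for $M$. The states and adjoint states converge too, so $S(u_n)\to S(u)$. We claim that along this subsequence
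\begin{equation}\label{upper}
\tau(M_n')-\tau(M_n)\leq S(u)(M_n'-M_n)+o(|M_n'-M_n|).
\end{equation}

Let $w_n=-\chi_\omega p_n/\|p_n\|_\omega$ before $T_n$. After $T_n$, let $w_n=-\chi_\omega y_n(T_n)/\|y_n(T_n)\|_\omega$, or $w_n=0$ if the denominator vanishes. Put $j_n(t,M')=\frac12\|y(t;M'w_n)\|^2$. By duality, $\partial_{M'}j_n(T_n,M')=-I+o(1)$ as $n\to\infty$ and $M'\to M$. By the energy identity, $\partial_tj_n(t,M_n')=-J+o(1)$ a.e.\ as $n\to\infty$ and $t\to T$. For the control term in this identity we use that $p_n(t)$ and the state both tend to $y(T)$.

Since $j_n(T_n,M_n)=r^2/2$, the control $M_n'w_n$ reaches the target at a time $T_n-(I/J+o(1))(M_n'-M_n)$. This is \eqref{upper}.

\step{Step 2. Conclusion.}
Apply \eqref{upper} first with $M_n=M$ and a fixed optimal control, and then with $M_n'=M$. The two inequalities give
$$
\tau'_+(M)=\min S(u)\quad(M\geq0),\qquad\tau'_-(M)=\max S(u)\quad(M>0),
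$$
where $u$ runs over the optimal controls for $M$. By Step 1, the numbers $S(u)$ stay in a compact subset of $(-\infty,0)$ while $M$ is bounded. So $\tau$ and its inverse are locally Lipschitz. Finally, for any real function, the points where both one-sided derivatives exist and differ form an at most countable set.
\end{proof}

We turn to Theorem \ref{th2}. By \eqref{der}, there is $\Lambda$ such that $\|D\cN(u)\|<\Lambda$ on $U$ for the datum $(0,y^0)$, where the norm is that of operators on $E$. By Lemma \ref{red}(i), we can fix $M_0\in(0,\overline M)$ such that $M_0\Lambda\leq1/2$ and, for all data in $\cO$,
\begin{equation}\label{mono}
\big[(I-MD\cN(u))^{-1}\cN(u)\big]^\circ<0\quad\mbox{whenever }0\leq M\leq M_0\mbox{ and }\|D\cN(u)\|\leq\Lambda.
\end{equation}
From now on $M\in[0,M_0]$. We call a smooth datum in $\cO$ \emph{regular, with corner set} $F=\{M_1,\dots,M_n\}\subset(0,M_0)$, if the following three conditions hold.
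\vskip 5pt
\noindent$(R_1)$ There is exactly one minimizer for each $M\notin F$. For $M=M_j$ there are exactly two, $u_j^+$ and $u_j^-$, and they satisfy $\cS(u_j^+)<\cS(u_j^-)$ and $(u_j^+)^\circ<(u_j^-)^\circ$.
\vskip 5pt
\noindent$(R_2)$ $\|D\cN(u)\|<\Lambda$ at every minimizer.
\vskip 5pt
\noindent$(R_3)$ The following functionals are linearly independent on $C_c^\infty(\{f>0\})$:
$$
\cL_j(h)=\int_Qh(y_{u_j^-})q(u_j^-)-\int_Qh(y_{u_j^+})q(u_j^+),\qquad1\leq j\leq n.
$$
The datum $(0,y^0)$ is regular with $F=\emptyset$, because $M\cN$ is a contraction on $U$. We record two facts about regular data.

\emph{Arcs.} By $(R_2)$, the extremals near a minimizer form one smooth curve parametrized by $M$. By Lemma \ref{red}(ii), $(R_1)$ and \eqref{slope}, the minimizers therefore form $n+1$ smooth arcs. The arc to the left of $M_j$ ends at $u_j^-$, and the arc to its right starts at $u_j^+$.

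Prolong each arc slightly, as a curve of extremals, beyond its endpoints in $F$. Do this so that $\|D\cN\|<\Lambda$ and the strict inequalities between the slopes persist. We denote the resulting compact set of pairs $(M,u_M)$ by $\cA$. Thus $u_M$ has two values near each $M_j$.

By \eqref{mono} and $(R_1)$, $u^\circ$ decreases strictly along the minimizers, with negative derivative on each arc. Let $M_*\notin F$, and let $u_*$ be its minimizer. If the prolongations are short enough, it follows that
\begin{equation}\label{quot}
\Big\{\frac{u_M-u_*}{M-M_*}:(M,u_M)\in\cA,\ M\neq M_*\Big\}\ \mbox{ lies in a compact subset of }\{v\in E:v^\circ<0\}.
\end{equation}

\emph{Stability.} By $(R_3)$, choose $h_j\in C_c^\infty(\{f>0\})$ with $\cL_i(h_j)=\delta_{ij}$. Consider smooth data $(f+\sum\lambda_jh_j,\tilde y_0)$ with $|\lambda|+\|\tilde y_0-y_0\|$ small. By Lemma \ref{red} and the contraction principle, the arcs persist, vary continuously in $C^1$, and contain all minimizers.

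Let $\Theta_j$ be the value of $\cT$ on the right arc minus its value on the left arc, at $M=M_j$. The same difference is strictly decreasing in $M$ wherever both arcs are defined. So the new datum is regular with corner set $F$ as soon as all $\Theta_j$ vanish.

Along a family of extremals with fixed $M$ we have $(q(u),\partial_\lambda u)=0$. Hence \eqref{der} gives
\begin{equation}\label{tie}
\Theta_j=\lambda_j+O(|\lambda|^2)\quad\mbox{when }\tilde y_0=y_0.
\end{equation}

The first proposition inserts the spike without changing the corner set.

\begin{proposition}\label{spike}
Let $(f,y_0)$ be regular with corner set $F$, and let $M_*\in(0,M_0)\setminus F$. Fix $m$ as in Section 2 and any sufficiently large $c$. For all small $\rho>0$ there are a point $x_\rho$ and a regular datum $(f+\sum\lambda_jh_j,\tilde y_0)$ with corner set $F$, such that $|\lambda|+\|\tilde y_0-y_0\|\to0$ as $\rho\to0$. In the variables $\xi=(x-x_\rho)/\rho$, $\sigma=t/\rho^2$, the new datum has the following properties.

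(a) There is a compact cylinder $\cC\subset(\Omega\setminus\overline\omega)\times[0,\gamma/2)$ outside which $y_u\leq c-2$ for all $u\in U$. The nonlinearity vanishes on $[c-2,\infty)$.

(b) $y_{u_*}-c=P+O(d^{m+1})$ near $(\xi,\sigma)=(0,1)$. For $(M,u_M)\in\cA$ and $0<h,\delta\leq1$,
\begin{align}
|\{|y_{u_M}-c|\leq h\}|&\leq Ch\,(h+|M-M_*|)^{\mu-1},\label{lev1}\\
|\{|y_{u_*}-c|\leq h,\ d\geq\delta\}|&\leq Ch\,\delta^{N+2-m},\label{lev2}
\end{align}
where $C$ may depend on $\rho$.

(c) The derivative of $u\mapsto y_u(x_\rho,\rho^2)$ at $u_*$ has the form $\ell(v)=(K,v)$ with $K\in E$. Put
$$
b=\frac{K-\langle K,\cN(u_*)\rangle_\omega\,\cN(u_*)}{\|q(u_*)\|_\omega},\qquad V=(I-M_*D\cN(u_*))^{-1}b.
$$
Then the numbers $\kappa=\ell(V)$, $V^\circ$ and $\bar q=q(u_*)(x_\rho,\rho^2)$ are positive, and $\beta=\ell\big(\frac{du_M}{dM}\big|_{M_*}\big)$ is negative.
\end{proposition}
\begin{proof}
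The constants in this proof do not depend on $\rho$.

\step{Step 1. The choice of the datum.}
Let $C_1=\|y_0\|_\infty+(\gamma+\theta_0)\sup_U\|u\|_E$. Take $c>C_1+3$ such that $f=0$ on $[c-2,\infty)$. Apply Lemma \ref{model} with $c'=c-y_0(x_*)$, and put $\varphi^e=\varphi+\sum e_\nu\varphi_\nu$ for $|e|\leq1$.

Choose $R\geq2$ such that all $\varphi^e$ are supported in $\{|\xi|<R\}$ and $e^{\sigma\Delta}|\varphi^e|\leq1$ outside
$$
\cC=\{|\xi|\leq R,\ 0\leq\sigma\leq R^2\}.
$$
By $(H_3)$ there is $x_\rho$ with $|x_\rho-x_*|\leq C\rho$ such that $\{|x-x_\rho|\leq2R\rho\}\subset\Omega\setminus\overline\omega$. Set $\tilde y_0=y_0+\varphi^e(\xi)$. Then $\|\tilde y_0-y_0\|=O(\rho^{N/2})$. The sign condition in $(H_1)$ and the comparison principle bound $|y_u|$ by $C_1$ plus the free heat flow of $|\varphi^e(\xi)|$. This gives (a).

On $\{|\xi|<2R,\ \sigma<2R^2\}$ the state solves $y_\sigma-\Delta_\xi y=-\rho^2(f+\sum\lambda_jh_j)(y)$. Duhamel's formula and local parabolic estimates show that
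\begin{equation}\label{conv}
y_u\longrightarrow y_0(x_*)+e^{\sigma\Delta}\varphi^e\quad\mbox{in }C^\infty(\cC)\mbox{ as }\rho\to0,
\end{equation}
in the variables $(\xi,\sigma)$, uniformly in $u\in U$, $e$ and small $\lambda$.

For small $(\lambda,e)$ consider the continuous map
$$
(\lambda,e)\mapsto\Big((\Theta_j)_j,\ \big(\partial_\xi^\nu(y_{u_*}-c-|\xi|^m)(0,1)\big)_{|\nu|\leq m}\Big),
$$
where $u_*$ is the minimizer at $M_*$ for the perturbed datum. By \eqref{tie} and \eqref{conv}, it converges uniformly, as $\rho\to0$, to a map of the form $(\lambda+O(|\lambda|^2),e)$. By Brouwer's theorem it has a zero which tends to $(0,0)$ with $\rho$. We use this zero. The datum is then regular with corner set $F$. Also, $W=y_{u_*}-c$ satisfies the hypotheses of Lemma \ref{sub} uniformly in $\rho$, because the nonlinearity vanishes near $c$.

\step{Step 2. The proof of (c).}
The function $K(x,t)$ is the Green function of the linearized equation from $(x,t)$ to $(x_\rho,\rho^2)$. It is continuous on $\overline\omega\times[0,\gamma]$ and vanishes for $t\geq\rho^2$. On this set the Gaussian bounds give
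$$
0\leq K\leq C\rho^{-N},\qquad\int_\omega K\,dx\leq C,\qquad K\geq c_1\rho^{-N}\ \mbox{ if }|x-x_*|\leq\rho,\ t\leq\rho^2/2.
$$
The integral of $K$ outside any fixed neighborhood of $(x_*,0)$ is $o(\rho^2)$. Using the cone in $\omega$, we obtain $c_2\rho^2\leq(K,1)\leq C\rho^2$ and $(K,K)\geq c_2\rho^{2-N}$.

The new arcs converge in $C^1$ to the old ones. So \eqref{quot} implies, for small $\rho$,
\begin{equation}\label{read}
\Big(K,\frac{u_M-u_*}{M-M_*}\Big)\leq-c_3\rho^2\quad\mbox{for }(M,u_M)\in\cA,\ M\neq M_*.
\end{equation}
In particular $\beta<0$. These estimates hold equally for the Green function of any potential bounded by $\varepsilon$.

Next, $b=K/\|q(u_*)\|_\omega+O(1)$ in $E$. By \eqref{der},
$$
\|V-b\|_E\leq C\|D\cN(u_*)b\|_E\leq C\|b\|_{L^{N+3}}=o(\rho^{-N}).
$$
Hence $V^\circ\geq c_4\rho^{-N}$ and $\kappa\geq c_4\rho^{2-N}$ for small $\rho$. Finally, $\bar q>0$ by the equicontinuity in Lemma \ref{red}(i).

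\step{Step 3. The proof of (b).}
Let $Z=y_{u_M}-y_{u_*}$. For $t<\gamma/2$ it solves a linear equation with zero initial value, source $\chi_\omega(u_M-u_*)$ and a potential bounded by $\varepsilon$. Therefore $|Z|\leq Ct|M-M_*|$. In the variables $(\xi,\sigma)$, interior estimates and \eqref{read}, applied with this potential, give
$$
\|Z\|_{C^1(\{d\leq1/2\})}\leq C\rho^2|M-M_*|,\qquad|Z(0,1)|\geq c_3\rho^2|M-M_*|.
$$
So Lemma \ref{sub} applies with $A$, and hence $d_0$, independent of $\rho$ and $M$. It gives (b) in $\{d\leq d_0\}$.

On $\cC\cap\{d\geq d_0\}$, the number $c$ is a regular value of $y_0(x_*)+e^{\sigma\Delta}\varphi$. By \eqref{conv}, the part of this set where $|y_{u_M}-c|\leq h$ has measure $O(h)$ when $\rho$ is small. By (a), there is no contribution from outside $\cC$.
\end{proof}

The second proposition creates one new corner.

\begin{proposition}\label{add}
Let $(f,y_0)$ be regular with corner set $F$, let $M_*\in(0,M_0)\setminus F$, and let $l\geq2$ be an integer. There are regular data $(\tilde f,\tilde y_0)$ with corner set $F\cup\{M_*\}$ for which
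\begin{equation}\label{size}
\|\tilde y_0-y_0\|+\|\tilde f'-f'\|_{C^{0,1-1/l}(\R)}+\|\tilde f-f\|_{C^l([-l,l])}+\sum_{j,\pm}\|\tilde u_j^\pm-u_j^\pm\|_E
\end{equation}
is arbitrarily small. The sum runs over the old corners, and the H\"older norm includes the supremum norm.
\end{proposition}
\begin{proof}
Take $m$ with $\mu<1/l$, and take $c>l+1$ large. We may replace $(f,y_0)$ by the datum of Proposition \ref{spike}, and we choose the $h_j$ anew for it. From now on $\rho$ is fixed, and constants may depend on it.

Put $B_*=(M_*\kappa)^{-1}$, and choose $\delta_*\in(0,1)$ with
\begin{equation}\label{delta}
\|D\cN(u_*)\|+\delta_*B_*\|b\|_E\|\ell\|<\Lambda.
\end{equation}
Take $G$ and $G_1$ from Lemma \ref{well} with $C_*=\bar q\rho^{N+2}/B_*$. For small $\eta>0$ define
$$
f_\eta=f+\sum_j\lambda_jh_j+g_\eta,\qquad g_\eta(y)=\eta^{2-\mu}(G+eG_1)\Big(\frac{y-c}\eta\Big),\qquad|\lambda_j|\leq\eta^{3/2},\quad|e|\leq e_0.
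$$
Here $e$ is a real parameter and $e_0>0$ is small and fixed. Then $f_\eta\geq0$, and $f_\eta-f$ tends to zero in the norms of \eqref{size}. A subscript $\eta$ refers to the datum $(f_\eta,y_0)$, and we write $\Psi=\Psi_{G+eG_1}$. All estimates as $\eta\to0$ are uniform in $(\lambda,e)$.

\step{Step 1. The perturbation of the gradient.}
Let $u\in U$ and $\|v\|_E\leq1$, and let a dot denote the derivative in the direction $v$. We have $\|f_\eta-f\|_\infty=O(\eta^{3/2})$ and $\|f_\eta'-f'\|_\infty=O(\eta^{1-\mu})$. So the values of $\theta$, and the states $y_\eta$ and $y=y_u$, differ by $O(\eta^{3/2})$. For a fixed large $R_1$, the function $g_\eta$ and its derivatives, evaluated at $y_\eta$, therefore vanish outside
$$
X=\{|y_u-c|\leq R_1\eta\}\subset\cC.
$$
The differences $q_\eta-q$ and $\dot y_\eta-\dot y$ are $O(\eta^{1-\mu})$ uniformly on $Q$.

For $t\geq\gamma/2$ the term $g_\eta$ is absent from all the equations. So on this interval $q_\eta-q=O(\eta^{3/2})$ and $\dot q_\eta-\dot q=O(\eta^{1-\mu})$. For $t<\gamma/2$, subtracting the adjoint equations gives
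\begin{equation}\label{diff}
\begin{aligned}
(-\partial_t-\Delta+f_\eta'(y_\eta))(q_\eta-q)&=-g_\eta'(y_\eta)q+O(\eta^{3/2}),\\
(-\partial_t-\Delta+f_\eta'(y_\eta))(\dot q_\eta-\dot q)&=-g_\eta''(y_\eta)\dot y_\eta q_\eta+O(\eta^{1-\mu}).
\end{aligned}
\end{equation}
The Green function is uniformly bounded between $\cC$ and $\overline\omega\times[0,\gamma/2]$, since these sets are separated in space. Regarding $q$ as a map into $E$, we obtain
\begin{equation}\label{rough}
\|q_\eta(u)-q(u)\|_E\leq C\eta^{1-\mu}|X|+C\eta^{3/2},\qquad\|Dq_\eta(u)-Dq(u)\|\leq C\eta^{-\mu}|X|+C\eta^{1-\mu}.
\end{equation}

Suppose now that $\|u-u_*\|_E=O(\eta)$, and put $a=\ell(u-u_*)/\eta$. For $\widetilde G\in C_c^\infty(\R)$ and $\psi$ in a compact subset of $C(\cC)$, we claim that, uniformly,
\begin{equation}\label{conc}
\eta^{-\mu}\int_\cC\widetilde G\Big(\frac{y_\eta-c}\eta\Big)\psi\,dx\,dt=\rho^{N+2}\psi(x_\rho,\rho^2)\int_{\R^{N+1}}\widetilde G(P+a)\,d\xi\,d\sigma+o(1).
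\end{equation}
Indeed, for fixed $R'$ we have $(y_\eta-c)/\eta=P/\eta+a+o(1)$ on $\{d\leq R'\eta^{1/m}\}$. After a parabolic dilation, this region gives the right side with the integral restricted to $\{d\leq R'\}$. Elsewhere the integrand vanishes unless $|y_{u_*}-c|\leq C\eta$. By \eqref{lev2}, that part contributes $O(R'^{\,N+2-m})$. Letting $R'\to\infty$ proves the claim.

The potentials in \eqref{diff} converge uniformly to $f'(y_{u_*})$. So the Green functions converge uniformly between $\cC$ and $\overline\omega\times[0,\gamma/2]$, and their limit is continuous there. Then \eqref{diff} and \eqref{conc} give
\begin{equation}\label{fineq}
q_\eta(u)=q(u)-\eta B_*\Psi'(a)K+o(\eta),\qquad Dq_\eta(u)=Dq(u_*)-B_*\Psi''(a)\ell(\cdot)K+o(1),
\end{equation}
in $E$ and in operator norm, respectively. The derivative of $q\mapsto-q/\|q\|_\omega$ at $q(u_*)$ sends $K$ to $-b$. Hence
\begin{equation}\label{fineN}
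\cN_\eta(u)=\cN(u)+\eta B_*\Psi'(a)b+o(\eta),\qquad D\cN_\eta(u)=D\cN(u_*)+B_*\Psi''(a)\ell(\cdot)b+o(1).
\end{equation}

\step{Step 2. Location of the minimizers, and extremals away from $M_*$.}
Let $u$ be a minimizer of the perturbed problem with bound $M$. By Lemma \ref{red}(ii), there is $(M,u_M)\in\cA$ such that $\delta=\|u-u_M\|_E$ tends to zero with $\eta$, uniformly in $M$. By \eqref{lev1}, $|X|\leq C(\eta+\delta)^\mu$. So \eqref{fix} and \eqref{rough} yield
$$
\delta\leq\tfrac12\delta+C\eta^{1-\mu}(\eta+\delta)^\mu+C\eta^{3/2}.
$$
Since $\mu<1$, it follows that $\delta\leq R_2\eta$ for a constant $R_2$.

Write $M=M_*+\eta s$. On the ball $\|u-u_M\|_E\leq R_2\eta$, \eqref{lev1} gives $|X|\leq C\eta^\mu(1+|s|)^{\mu-1}$. By \eqref{rough}, we can fix $s_0$ such that the following holds for $|s|\geq s_0$ and small $\eta$: we have $\|D\cN_\eta\|<\Lambda$ on the ball, and $M\cN_\eta$ maps the ball into its interior. The ball then contains exactly one extremal. These extremals form smooth arcs and depend continuously on $(\lambda,e)$. Their slopes converge uniformly to those of $\cA$.

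\step{Step 3. Extremals for $|s|\leq s_0$.}
Write $u=u_M+\eta v$ with $v$ bounded. In \eqref{fineq} and \eqref{fineN} we may take $a=\beta s+\ell(v)$. The equation $u=M\cN_\eta(u)$ becomes
\begin{equation}\label{limit}
v=M_*D\cN(u_*)v+\kappa^{-1}\Psi'(a)b+o(1),
\end{equation}
where the error is small in $C^1$ on bounded sets of $v$. Without the error, the solutions are exactly
\begin{equation}\label{scalar}
v=\kappa^{-1}(a-\beta s)V,\qquad\mbox{where }a-\beta s=\Psi'(a).
\end{equation}

Every bounded sequence of solutions of \eqref{limit}, with $\eta\to0$, has a subsequence converging to a solution of \eqref{scalar}. To see this, extract a subsequence along which $s$, $e$ and $a$ converge, and invert $I-M_*D\cN(u_*)$.

Conversely, take a solution of \eqref{scalar} with $|\Psi''(a)|<\delta_*$. By \eqref{delta} and \eqref{fineN}, we have $\|D\cN_\eta\|<\Lambda$ for $v$ in a fixed small ball around it. By the contraction principle, \eqref{limit} has exactly one solution in this ball, for small $\eta$ and nearby $(s,e)$. This solution depends smoothly on $(s,\lambda,e)$.

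We claim that bounded solutions of \eqref{limit} satisfy
\begin{equation}\label{energy}
\cT_\eta(u)=\cT_\eta(u_M)+\eta^2B_*\big[\tfrac12(a-\beta s)^2-\Psi(a)+\Psi(\beta s)\big]+o(\eta^2).
\end{equation}
Integrating \eqref{fineq} along the segment from $u_M$ to $u$ gives
$$
\cT_\eta(u)-\cT_\eta(u_M)=\cT(u)-\cT(u_M)-\eta^2B_*[\Psi(a)-\Psi(\beta s)]+o(\eta^2).
$$
By the trapezoidal rule for the smooth function $\cT$, and by \eqref{fineq} again,
$$
\cT(u)-\cT(u_M)=\tfrac12(q_\eta(u)+q(u_M),u-u_M)+\tfrac12\eta^2B_*\Psi'(a)\ell(v)+o(\eta^2).
$$
Both $u$ and $u_M$ are extremals with bound $M$ for their respective data. Therefore
$$
(q_\eta(u)+q(u_M),u-u_M)=\frac1{2M}\int_0^\gamma\big(\|q(u_M)\|_\omega-\|q_\eta(u)\|_\omega\big)\|u-u_M\|_\omega^2\,dt=O(\eta^3).
$$
Since $\ell(v)=a-\beta s=\Psi'(a)+o(1)$, we obtain \eqref{energy}.

\step{Step 4. The choice of $\lambda$ and $e$.}
For $|e|\leq e_0$, the points $a^\pm$ of Lemma \ref{well} continue to critical points $a_e^\pm$ of $a^2/2-\Psi(a)$ at which $|\Psi''|<\delta_*$. Let $\vartheta(e)$ be the critical value at $a_e^+$ minus that at $a_e^-$. Then
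$$
\vartheta(0)=0,\qquad\vartheta'(0)=\Psi_{G_1}(a^-)-\Psi_{G_1}(a^+)\neq0.
$$
We take $e_0$ so small that $\vartheta$ is strictly monotone. Step 3 gives two extremals $u_\eta^\pm$ at $M=M_*$, and \eqref{energy} gives
$$
\Theta_*:=\cT_\eta(u_\eta^+)-\cT_\eta(u_\eta^-)=\eta^2B_*(\vartheta(e)+o(1)).
$$

At an old corner $M_j$, the extremals of Step 2 differ from $u_j^\pm$ by $O(\eta)$, and they have the same norm $M_j$ at each time. This displacement therefore changes $\cT$ by $O(\eta^2)$. The term $g_\eta$ changes $\cT$ by $O(\|g_\eta\|_\infty)=O(\eta^{5/3})$. So by \eqref{der}, the difference of the two perturbed times at $M_j$ is
$$
\Theta_j=\lambda_j+O(\eta^{5/3}).
$$
Consider the box $|\lambda_j|\leq\eta^{3/2}$, $|e|\leq e_0$. For small $\eta$, each of the continuous functions $\Theta_j$ and $\Theta_*$ has opposite signs on the corresponding pair of faces. By the Poincar\'e--Miranda theorem they have a common zero. We fix such a zero for each $\eta$. Necessarily $e\to0$.

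\step{Step 5. Conditions $(R_1)$ and $(R_2)$.}
For $|s|\geq s_0$ they follow from Step 2 and $\Theta_j=0$, as in the discussion of stability above.

For $|s|\leq s_1$, with $s_1$ small, the extremals $u_\eta^\pm$ continue to curves $u_\eta^\pm(s)$. These correspond to critical points $a^\pm(s)$ of $\Phi_{\beta s}$. Put
$$
\Gamma_\eta(s)=\eta^{-2}\big[\cT_\eta(u_\eta^+(s))-\cT_\eta(u_\eta^-(s))\big].
$$
By \eqref{energy}, $\Gamma_\eta(s)\to B_*[\Phi_{\beta s}(a^+(s))-\Phi_{\beta s}(a^-(s))]$. By \eqref{slope}, $\Gamma_\eta'=\eta^{-1}[\cS_\eta(u_\eta^+)-\cS_\eta(u_\eta^-)]$. This derivative converges uniformly, because \eqref{fineq} gives
$$
\cS_\eta(u_M+\eta v)=\cS(u_M)+\eta\big(\cN(u_*),Dq(u_*)v-B_*\Psi'(a)K\big)+o(\eta).
$$
Its limit must be the derivative of the limit of $\Gamma_\eta$, namely $B_*\beta(a^-(s)-a^+(s))<0$. Thus, for small $\eta$,
\begin{equation}\label{cross}
\Gamma_\eta(0)=0,\qquad\Gamma_\eta'<0\ \mbox{ on }[-s_1,s_1].
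\end{equation}
At $s=0$, \eqref{scalar} also gives $(u_\eta^+-u_\eta^-)^\circ=\eta\kappa^{-1}(a^+-a^-)V^\circ+o(\eta)<0$.

Suppose that $(R_1)$ or $(R_2)$ fails at $M_*+\eta s$ along a sequence $\eta\to0$, with $s\to\bar s\in[-s_0,s_0]$. By Steps 2 and 3, minimizers at these bounds converge, in the variable $v$ and along subsequences, to solutions of \eqref{scalar}. Each global minimizer of $\Phi_{\beta\bar s}$ satisfies $|\Psi_G''|<\delta_*$, and so produces a competing extremal. By \eqref{energy}, every limiting value of $a$ is therefore a global minimizer of $\Phi_{\beta\bar s}$.

Hence all minimizers eventually lie in the uniqueness balls of Step 3, and $(R_2)$ holds. If $\bar s\neq0$, there is one such ball and so one minimizer. If $\bar s=0$, the minimizers are among $u_\eta^\pm(s)$. By \eqref{cross}, both are minimizers when $s=0$, and only one is otherwise. In each case $(R_1)$ holds, which is a contradiction.

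\step{Step 6. Condition $(R_3)$.}
Let $\cL_{j,\eta}$ and $\cL_{*,\eta}$ be the functionals of the new datum. Put $h_*(y)=\eta^{-\mu}G_1((y-c)/\eta)$. The functions $h_j$ and $h_*$ are supported in $\{f_\eta>0\}$. By continuity, $\cL_{i,\eta}(h_j)\to\delta_{ij}$ and $\cL_{*,\eta}(h_j)\to0$. By \eqref{lev1}, $\cL_{i,\eta}(h_*)=O(\eta^{1-\mu})$. By \eqref{conc},
$$
\cL_{*,\eta}(h_*)\to B_*[\Psi_{G_1}(a^-)-\Psi_{G_1}(a^+)]\neq0.
$$
The matrix of these values is thus invertible for small $\eta$. So $(f_\eta,y_0)$ is regular with corner set $F\cup\{M_*\}$. The last term of \eqref{size} is small by Step 2.
\end{proof}

We can now pass to the limit.

\begin{proof}[The proof of Theorem \ref{th2}]
If $\cD$ is finite, apply Proposition \ref{add} finitely many times, starting from $(0,y^0)$. Otherwise list $\cD=\{M_1,M_2,\dots\}$ without repetition, and put $F_n=\{M_1,\dots,M_n\}$. Let $\mathcal M(M)\subset E$ denote the set of minimizers for the bound $M$.

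We construct regular data $(f_n,y_{0,n})$ with corner set $F_n$ and minimizers $u_{j,n}^\pm$ at $M_j$. We also construct closed balls $\cO_n\subset\cO$ centered at these data, each contained in the interior of the preceding one. We require that:

(1) the quantity \eqref{size} for the $n$th step, with $l=n+1$, is at most $2^{-n}$;

(2) for $j\leq n$, the gap $\cS(u_{j,n}^-)-\cS(u_{j,n}^+)$ exceeds half of its value at stage $j$;

(3) for each datum in $\cO_n$ and each $j\leq n$, the set $\mathcal M(M_j)$ has diameter less than $1/j$ and lies within distance $1/n$ of $\{u_{j,n}^+,u_{j,n}^-\}$;

(4) for each datum in $\cO_n$ and each $j\leq n$, $\operatorname{diam}\mathcal M(M)<1/j$ whenever $\operatorname{dist}(M,F_j)\geq1/n$.

By Proposition \ref{add}, we can choose the $n$th datum in the interior of $\cO_{n-1}$ so that (1) and (2) hold. The minimizer at $M_n$ was unique at stage $n-1$. So by Lemma \ref{red}(ii) we can also ensure $\operatorname{diam}\mathcal M(M_n)<1/n$. The $n$th datum itself then satisfies (3). It satisfies (4) as well, since outside $F_j$ it has two minimizers only at $M_{j+1},\dots,M_n$. By Lemma \ref{red}(ii) and the compactness of the sets of bounds involved, (3) and (4) persist on a small ball $\cO_n$.

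By (1), the data converge to a datum $(f,y_0)$ such that $f\in C^\infty(\R)$ and $f'$ is uniformly H\"older continuous with every exponent less than one. This datum lies in every $\cO_n$. In particular, $|f'|\leq\varepsilon$ and $\|y_0-\bar y_0\|<\varepsilon$.

Let $M\in(0,M_0)\setminus\cD$. For each $j$, condition (4) applies to $M$ when $n$ is large. So $\mathcal M(M)$ is a single point, and $\tau$ is differentiable at $M$ by Theorem \ref{th1}.

Let $M=M_j$. By (3), $\mathcal M(M)$ has at most two points. A subsequence of $u_{j,n}^\pm$ converges to minimizers $u^\pm$, and (2) gives $\cS(u^+)<\cS(u^-)$. So there are exactly two. For $M'$ near $M$ we have $\tau(M')\leq\cT(M'u^\pm/M)$, with equality at $M'=M$. The right side has derivative $\cS(u^\pm)$ there. Hence
$$
\tau'_+(M)\leq\cS(u^+)<\cS(u^-)\leq\tau'_-(M).
$$
This proves (i) and (ii).
\end{proof}

Taking $\cD$ dense in $(0,M_0)$ and using the equivalence theorem of \cite{Yu}, we obtain the corresponding statement for the minimal norm problem.

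\begin{corollary}\label{cor}
Assume $(H_3)$, and let $r,\varepsilon>0$. There are $f\in C^\infty(\R)$ and $y_0$ satisfying $(H_1)$ with $L=\varepsilon$ and $(H_2)$, and a time $T_0\in(0,\tau(0))$, with the following property. For a dense set of $T\in(T_0,\tau(0))$, we have $\alpha'_+(T)<\alpha'_-(T)$, and $(NP)_T$ has exactly two optimal controls. In particular, $\alpha$ is locally Lipschitz, but it is of class $C^1$ on no subinterval of $(T_0,\tau(0))$.
\end{corollary}

\begin{remark}
For $A>0$, multiplying $y$, $u$, $r$ and $M$ by $A$ and replacing $f$ by $Af(\cdot/A)$ changes neither $L$ nor the minimal time. So every bounded countable subset of $(0,\infty)$ can serve as $\cD$ when $r$ is large enough. Theorem \ref{th2} makes no assertion for $M\geq M_0$. The construction gives no bound on $f''$ or on $\|y_0\|_\infty$, and $f$ is not monotone. We do not know whether dense corners can occur when $f''$ is bounded.
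\end{remark}

\section*{Appendix: The proof of Lemma \ref{well}}
\begin{proof}
The shell estimate in the proof of Lemma \ref{sub} holds for $P$ at all scales. Since $m>N+2$, it shows that $|\{|P|\leq1\}|<\infty$. By homogeneity, the image of Lebesgue measure under $P$ has a density $\varrho(s)=\varrho_\pm|s|^{\mu-1}$ for $\pm s>0$, with $\varrho_+>0$ and $\varrho_-\geq0$. Thus
$$
\Psi_G(a)=C_*\int_\R G(s+a)\varrho(s)\,ds,
$$
and $\Psi_G$ is bounded. Away from $k=0$, the Fourier transform of $\varrho$ is smooth, with real part $(\varrho_++\varrho_-)\Gamma(\mu)\cos(\pi\mu/2)|k|^{-\mu}>0$.

Consequently, every function whose Fourier transform lies in $C_c^\infty(\R\setminus\{0\})$ equals $\Psi_G''$ for a Schwartz function $G$. Such functions are dense in $C_0(\R)$. Since $\varrho\in L^1+L^\infty$, we may cut off $G$. So $\{\Psi_G'':G\in C_c^\infty(\R)\}$ is dense in $C_0(\R)$.

Fix a continuous $w\geq0$, supported in $[-1,1]$, with integral $18$. Choose $G\in C_c^\infty(\R)$ with $\|\Psi_G''-w\|_\infty<\delta_*$. Let $\psi\in C_c^\infty(\R)$ be nonnegative and equal to $1$ near $0$. Adding $\|G\|_\infty\psi(\cdot/R)$ to $G$ makes it nonnegative for large $R$, and changes $\Psi_G''$ by $O(R^{\mu-2})$. So we may assume $G\geq0$.

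For $|a|\leq1$ and every $z$,
$$
\Phi_z(a+3)+\Phi_z(a-3)-2\Phi_z(a)=\int_{-3}^3(3-|s|)(1-\Psi_G''(a+s))\,ds\leq9(1+\delta_*)-18<0.
$$
Hence no global minimizer lies in $[-1,1]$. On each of the half-lines $a\geq1$ and $a\leq-1$ we have $|\Psi_G''|<\delta_*$, so $\Phi_z$ is uniformly convex there. The minimum over the first half-line minus the minimum over the second has derivative at most $-2$ in $z$. It therefore vanishes for exactly one $z$. After translating $G$, this value is $z=0$. This proves the assertions about the minimizers.

Finally, $\Psi_{G'}(a^\pm)=\Psi_G'(a^\pm)=a^\pm$ are distinct. Since $G\geq0$, the derivative $G'$ vanishes outside $\{G>0\}$. By dominated convergence, we can take for $G_1$ the product of $G'$ with a cutoff function supported in $\{G>0\}$ and equal to $1$ on a sufficiently large compact subset.
\end{proof}

\begin{thebibliography}{9}
\bibitem{ACS} P. Albano, P. Cannarsa and C. Sinestrari, Regularity results for the minimum time function of a class of semilinear evolution equations of parabolic type, SIAM J. Control Optim. 38 (2000), 916--946.
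\bibitem{BK} L. Bonifacius and K. Kunisch, Time-optimality by distance-optimality for parabolic control systems, arXiv:1809.01965.
\bibitem{Da} J. M. Danskin, The theory of max-min, with applications, SIAM J. Appl. Math. 14 (1966), 641--664.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, American Mathematical Society, 1968.
\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014), 477--499.
\bibitem{Pi} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.
\bibitem{QW} S. Qin and G. Wang, Equivalence between minimal time and minimal norm control problems for the heat equation, arXiv:1609.06860.
\bibitem{WZ} G. Wang and E. Zuazua, On the equivalence of minimal time and minimal norm controls for internally controlled heat equations, SIAM J. Control Optim. 50 (2012), 2938--2958.
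\bibitem{Yu} H. Yu, Equivalence of minimal time and minimal norm control problems for semilinear heat equations, arXiv:1308.3992.
\end{thebibliography}
\end{document}
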